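# Conditions for Asymptotic Agreement Among Agents with Different Models of the World

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider agents who announce tentative decisions in public. Each has his own prior and cost function, and reads the messages as if these were shared by all. Suppose that the agents speak one at a time, that decisions are bounded, and that each model meets absolute continuity, positivity and entropy conditions concerning its owner's observations. For estimation problems and for smooth strongly convex costs, we prove that the decisions converge to a common limit unless somebody hears a message that he cannot explain. The models need not be close to one another, and for estimation the exponent in the entropy condition is sharp. For two agents with nondegenerate Gaussian models we find a sharp correlation threshold. We also treat scalar decisions sent over a public Gaussian channel, where every message can be explained. There we find the limiting disagreement of two agents with continuous models on compact connected spaces, and a graph condition for agreement of any number of agents with finite-dimensional Gaussian models.

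## I. INTRODUCTION

SUPPOSE that N agents, each with observations of his own, have to settle on a decision, and that they proceed by telling one another which decision currently looks best. Aumann [3] showed that posteriors which are common knowledge coincide. Geanakoplos and Polemarchakis [12] and Borkar and Varaiya [5] showed that a repeated exchange of estimates leads to agreement. Tsitsiklis and Athans [19] obtained corresponding results for convex costs, for limited memory, and for noisy channels.

All of this work assumes a common prior and a common objective. The proofs in [19] compare the expected costs of different agents, and this comparison is lost once each agent computes expectations in his own way. That paper ends by posing the behavior of agents with different models as an open problem. We take up this problem for public communication and perfect memory.

We give each agent a prior and a cost function, and let him act as he would if everybody shared them. He will then misread the messages he hears, and his replies will be misread in turn. Teneketzis and Varaiya [18] studied this formulation for two agents with finitely many possible observations. They showed that the agents either agree or discover that their models are inconsistent; see also [6]. Beyond the finite case there is a third possibility: every message looks possible to everybody, and yet the discussion never settles. Our purpose is to find out what rules this out.

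When agents take turns, it is ruled out by conditions on each model separately (Section III). The main one is that the dependence of an agent's own observations on those of the others should have a finite entropy integral. For bounded estimation problems we then characterize the possible behaviors: they are the laws that are absolutely continuous with respect to the law of a martingale. Convergence also holds for smooth strongly convex costs, which may differ among agents. At the first exponent for which the entropy integral diverges, the estimation theorem fails.

The reason for agreement is as follows. In every agent's view, the last announcement is what a listener with no private information ought to decide. The next speaker can therefore depart from it only by revealing something about his own observations. His mistaken picture of the others biases this departure, but the bias is of second order, and the entropy condition makes it summable.

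We then add noise to the channel, so that no message is impossible, and treat two agents with continuous models. Gaussian models need separate arguments (Section IV). Without noise, two agents are guaranteed to converge when the squares of the maximal correlations in their models add up to less than one, and may diverge exponentially above this threshold. With noise and finitely many observations, any number of agents converge, and they behave asymptotically as in the averaging scheme of DeGroot [8].

Other work on differing priors concerns other situations. In [2] and [4] the agents see the same exogenous data. In [15] they reason with incomplete models, and in [17] they know that priors differ; in both, disagreement can persist. Collina *et al.* [7] replace the common prior by calibration over many instances whose outcomes are revealed, whereas we have one instance and no feedback. Deshpande, Mossel, and Sohn [9] prove agreement for two agents who mistake each other's messages for fresh coin tosses. Theirs is the closest precedent we know for our noisy two-agent theorem.

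Among our tools, the factorization in Lemma 1 is the rectangle property familiar from communication complexity. Lemma 2 combines Dudley's chaining [10] with a standard entropy bound for martingales of probabilities [16]. The change of measure in Theorem 1 follows an idea of Kakutani [13].

### Motivation

Experts who confer, or processors programmed by different designers, never have exactly the same model. A scheme that converged only for identical models would be of little use. One would also like to know what an observed consensus proves. Our results show that it need not prove much: agents may agree although their models are unrelated, and may agree on a decision that each would reject if he saw all the data.

## II. MODEL FORMULATION

At stage $n=1,2,\dots$ one agent $i(n)$ announces a decision $u_n$, which everybody hears. The order is deterministic and known, and every agent speaks infinitely often. Between his turns an agent keeps his latest decision. Convergence of $u_n$ therefore means that all agents converge to the same limit. Decisions lie in the closed unit ball $U$ of $R^d$, and $h_n=(u_1,\dots,u_n)$ is the *history*.

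The *record* $y^i$ of agent $i$ consists of everything that he will ever observe from the environment. It lies in a Polish space $Y^i$. Increasing σ-fields $\mathcal G^i_n$ on $Y^i$ describe the part observed by stage $n$. When one agent is under discussion we write $y=(y^i,w)$, where $w$ collects the other records.

The *model* of agent $i$ is a probability law $\mathcal P^i$ for $y$ and a cost function $c^i(y,v)$, from which unobserved variables have been averaged out. The true law of $y$ is $\mathcal P$.

*Assumption 1:* There are probability measures $\mu^i,\nu^i$ and bounded Borel functions $p^i,A^i$ such that
$$\mathcal P^i(dy^i,dw)=p^i(y^i,w)\,\mu^i(dy^i)\,\nu^i(dw),\qquad p^i(y^i,w)\ge A^i(y^i)>0. \tag{1}$$
The law $\mathcal P$ is absolutely continuous with respect to $\mathcal P_0=\mu^1\times\cdots\times\mu^N$.

Only an agent's view of his own record is thus tied to the truth. The measures $\nu^i$ are arbitrary, and the models may be mutually singular.

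*Assumption 2:* Each $c^i$ is bounded, jointly measurable, and continuous in $v$. For some $\alpha>0$, the function $c^i(y,v)-\frac\alpha2|v|^2$ is convex in $v$.

Agent $i$ interprets a history $h$ by replacing $\nu^i$ with a probability measure $\nu^i_h$ that depends measurably on $h$. When he speaks, he announces
$$u_n=\arg\min_{v\in U}\iint p^i(\tilde y,w)\,c^i(\tilde y,w,v)\,\mu^i(d\tilde y\mid\mathcal G^i_n)\,\nu^i_{h_{n-1}}(dw). \tag{2}$$
The minimizer is unique and is a measurable function $\psi^i_n(y^i,h_{n-1})$.

What he has revealed is described by measures $\mu^i_h$. We start from $\mu^i$ and make no change when another agent speaks. When agent $i$ announces $u$ after the history $h$, we condition on $\psi^i_n(\cdot,h)=u$, using a fixed measurable version. Let $\pi^i_h$ be the probability measure proportional to $p^i\,(\mu^i_h\times\nu^i_h)$.

By the *imagined exchange* of agent $i$ we mean the exchange of optimal decisions that would occur if his model were true and shared by all.

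*Lemma 1:* For a suitable choice of $\nu^i_h$, the optimal decision of agent $i$ in his imagined exchange is given by (2), and $\pi^i_h$ is the conditional law of $y$ given $h$. For almost every history of that exchange,
$$\text{the last announcement in } h \text{ minimizes } \int c^i(y,v)\,\pi^i_h(dy). \tag{3}$$

Property (3) is the only feature of the interpretation that we shall need.

*Assumption 3:* Each agent has a Borel set of histories that he *accepts*, and (3) holds for these. If the speaker at a stage $n\ge2$ does not accept $h_{n-1}$, the exchange *breaks down*, and we set $u_m=u_{n-1}$ for all $m\ge n$.

We call an agent *Bayesian* if he uses the measures of Lemma 1 and accepts almost every history of his imagined exchange. Bayesian agents avoid breakdown, with probability 1, if the true law of each finite history is absolutely continuous with respect to each imagined law. No such relation is required for infinite histories. Assumption 3 also allows an agent who hears an impossible message to revise $\nu^i_h$ in any way that restores (3), and to carry on.

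We next define the entropy condition. Let $f(y^i,t)$ be a bounded function, possibly vector valued, where $t$ stands for all arguments other than $y^i$. Let $M(f,\epsilon)$ be the least number of cells in a Borel partition of $Y^i$ such that $\sup_t|f(y',t)-f(y'',t)|\le\epsilon$ whenever $y',y''$ share a cell. Put
$$J(f)=\int_0^\infty\sqrt{\log M(f,\epsilon)}\,d\epsilon .$$
This is finite if $\log M(f,\epsilon)=O(\epsilon^{-r})$ for some $r<2$. The following cases are of particular interest.

*1) Independent records:* Here $p^i=1$ and $J(p^i)=0$.

*2) Finite-dimensional records:* If $Y^i$ is a bounded subset of a Euclidean space and $f$ is Hölder continuous in $y^i$, uniformly in $t$, then $J(f)<\infty$.

*3) Finitely many hypotheses:* If the records are conditionally independent given a hypothesis with finitely many values, then $p^i$ can be taken to be a finite sum of products of bounded functions of $y^i$ and of $w$. Again $J(p^i)<\infty$.

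We close this section with a detection problem in which the agents announce the probability that a hypothesis $\theta\in\{0,1\}$ equals 1.

*Example 1:* Agent $j$ starts with an observation $s^j$ in a unit cube. The joint density $r_\theta(s)$ of $\theta$ and these observations is positive and Lipschitz, but otherwise arbitrary. Just before his $t$th turn, he also observes $\theta\beta^j_t$ plus independent standard normal noise, where $\beta^j_t>0$ and $\sum_t(\beta^j_t)^2<\infty$. The truth and the $N$ models all have this form, with unrelated $r$ and $\beta$.

Let $\Lambda^j$ be the likelihood ratio, in model $i$, of all the later observations of agent $j$. Put $\lambda=\Lambda^i/(1+\Lambda^i)$, and define $\lambda'$ in the same way from $\prod_{j\ne i}\Lambda^j$. Take $\mu^i$ and $\nu^i$ to be uniform in $s$, and equal mixtures of the two hypotheses in the later observations. Then
$$p^i=4\,[\,r_0(s)(1-\lambda)(1-\lambda')+r_1(s)\lambda\lambda'\,].$$
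This is at least a constant times $\min(\lambda,1-\lambda)$, and it is Lipschitz in $(s^i,\lambda)$. So Assumption 1 holds and $J(p^i)<\infty$.

The log-odds of an announcement equal a positive multiple of the speaker's newest observation, plus a function of earlier data. Hence the true law of $h_n$ and all its imagined laws are equivalent to Lebesgue measure on $(0,1)^n$. For Bayesian agents, breakdown has probability zero.

## III. CONVERGENCE AND AGREEMENT RESULTS

Proofs are collected in the Appendix. We begin with *estimation problems*, in which $c^i(y,v)=|x^i(y)-v|^2$. The functions $x^i$ are arbitrary Borel functions with values in $U$.

*Theorem 1:* Consider an estimation problem under Assumptions 1 and 3, with $J(p^i)<\infty$ for every $i$.

a) The sequence $u_n$ converges with probability 1. Thus, unless the exchange breaks down, all agents converge to a common limit.

b) The law of $(u_1,u_2,\dots)$ is absolutely continuous with respect to the law of a $U$-valued martingale. Conversely, every law with this property arises under the above assumptions, without breakdown, from Bayesian agents who share one model.

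c) Suppose that $p^i\ge A>0$ for all $i$ and that $\mathcal P\le K\mathcal P_0$, where $A$ and $K$ are constants. Then, with $J^2=\sum_iJ(p^i)^2$,
$$E\sum_{n\ge2}|u_n-u_{n-1}|^2\le K\,(1+24J/A)^2 .$$

*Corollary 1:* In Example 1, Bayesian agents converge to a common probability almost surely, whatever their models are.

By part b), differences between such models produce no behavior that a single model, together with an absolutely continuous truth, could not produce. Part c) bounds the expected number of disagreements larger than $\epsilon$ by a constant times $\epsilon^{-2}$. This is the order obtained by Aaronson [1] with a common prior.

We now turn to general convex costs. Derivatives are taken with respect to $v$.

*Theorem 2:* Let Assumptions 1–3 hold.

a) If $M(p^ic^i,\epsilon)<\infty$ for all $i$ and all $\epsilon>0$, then $u_n-u_{n-1}\to0$ with probability 1.

b) Suppose that each $c^i$ has a bounded gradient and a bounded Hessian, that the Hessian is Lipschitz in $v$ uniformly in $y$, and that $v^T\nabla c^i(y,v)>0$ when $|v|=1$. If $J(p^i\nabla c^i)$ and $J(p^i\nabla^2c^i)$ are finite for every $i$, then $u_n$ converges with probability 1.

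The hypothesis of a) holds whenever the records lie in compact spaces and $p^i,c^i$ are continuous. If the gaps between turns are bounded and there is no breakdown, its conclusion is the form of agreement obtained in [19, Theorem 1]. Agents with different costs would of course disagree if they pooled their data. Here each of them puts the difference down to the private information of the others.

The next result shows that the entropy condition in Theorem 1 has the right exponent, even when one agent's model is the true one.

*Theorem 3:* There is an estimation problem for two Bayesian agents who speak alternately, satisfying Assumptions 1–3 with
$$\mathcal P=\mathcal P^1,\qquad \tfrac12\le p^1\le\tfrac32,\qquad p^2=1,\qquad \log M(p^1,\epsilon)\le\epsilon^{-2},$$
which has the following properties. Every history that occurs has positive probability in both imagined exchanges. With probability 1, $|u_n-u_{n-1}|\ge3/64$ for infinitely many $n$.

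Two small examples mark other limits of these results.

*Example 2 (Simultaneous announcements):* Agent 1 gives an event probability $1/3$ and thinks his own observations irrelevant. He believes that before each stage agent 2 receives a conditionally independent report on the event, correct with probability $4/5$. Agent 2 holds the mirror image of this model, with prior probability $2/3$. If they speak simultaneously, each adopts the other's previous announcement, and they swap $1/3$ and $2/3$ forever. Every swap changes the odds by a factor of 4, so neither is surprised. Since $p^1=p^2=1$, taking turns is essential in Theorem 1.

*Example 3 (A wrong consensus):* Let $y^1,y^2$ be independent fair signs in both models, and let
$$x^1=(1-\epsilon)y^1y^2+\epsilon y^1,\qquad x^2=(1-\epsilon)y^1y^2-\epsilon y^1 .$$
Agent 1 announces $\epsilon y^1$. Agent 2 infers the wrong sign and announces $x^2(-y^1,y^2)=x^1(y^1,-y^2)$. Agent 1 then infers the wrong sign as well, and concurs. For small $\epsilon$ the models are almost identical, but the consensus is almost the negative of either centralized estimate.

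### The Effect of Communication Noise

Noise removes the possibility of breakdown. Suppose that independent normal noise, of mean zero and known variance $\sigma^2>0$, is added to each announcement. Everybody hears the noisy message, including the speaker. Bayes' rule then applies to every history, and Assumption 3 is not needed.

Let two agents speak alternately, and let $u^i_t$ be the $t$th decision of agent $i$. Let $V^i_t(w)$ be the $t$th decision that agent $i$ would attribute to the other agent, given the messages so far, if the other's record were $w$.

*Theorem 4:* Let Assumptions 1 and 2 hold for two agents who apply Bayes' rule on this channel. Suppose that $d=1$, that all observations are received at the start, and that $Y^1,Y^2$ are compact and connected. Suppose also that $p^i,c^i$ are continuous and that $\nu^i$ has full support. Then the following hold with probability 1.

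a) The functions $V^i_t$ converge uniformly, and the range of the limit is a compact interval $I^i$.

b) $\lim_{t\to\infty}|u^1_t-u^2_t|=\operatorname{dist}(I^1,I^2)$. If the intervals are disjoint, the two decisions converge to the endpoints that face each other.

The interval $I^i$ consists of the decisions that, according to agent $i$, someone could reasonably hold after hearing everything that agent $i$ has said. Disagreement persists only if no decision is reasonable by both standards. When the intervals meet we obtain agreement, but we do not assert convergence.

*Corollary 2:* In the setting of Theorem 4, suppose that there is a $v_0$ such that each model has records $w_-,w_+$ with
$$\arg\min_v c^i(y^i,w_-,v)\le v_0\le\arg\min_v c^i(y^i,w_+,v),\qquad\forall y^i.$$
Then $u^1_t-u^2_t\to0$ with probability 1.

## IV. LINEAR QUADRATIC GAUSSIAN MODELS

Gaussian models have unbounded decisions and need not satisfy Assumption 1, so we set aside the assumptions of Section II. Decisions are now real numbers and all observations are received at the start. Each agent estimates a variable that is jointly normal with the observations in his model. He uses the linear rules of his imagined exchange.

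We first let two agents speak alternately, without noise, starting with agent 1. Each has a sequence of observations, of mean zero in both models. Let $\rho_i$ be the supremum, in model $i$, of the correlation between a linear combination of one agent's observations and a linear combination of the other's.

We call a model *nondegenerate* if $\rho_i<1$ and no increment $u_n-u_{n-1}$ of its imagined exchange vanishes identically, where $u_0=0$. No message is then impossible. About the truth we assume only the following: the second moment of every linear combination of agent $i$'s observations is at most a fixed multiple of its variance in model $i$.

*Theorem 5:* Let both models be nondegenerate.

a) If $\rho_1^2+\rho_2^2<1$, then $u_n$ converges with probability 1, and geometrically fast in the mean square.

b) Let $r_1,r_2\in(0,1)$ satisfy $r_1^2+r_2^2>1$. There are such models with $\rho_i\le r_i$, the first of them true, for which $E(u_n-u_{n-1})^2$ grows exponentially.

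An agent who believes the observations to be strongly correlated may extrapolate from the other's last move. When both do so, the moves can be amplified at every round.

We now take $N$ agents with finitely many observations. At every stage they all announce their decisions $u^k_n$ simultaneously, over the noisy channel of Section III. In model $k$ the vector $y$ is normal, with arbitrary mean and arbitrary nonsingular covariance, and the centralized estimate is
$$x^k(y)=x^k_0+\sum_j(a^k_j)^Ty^j .$$
Define a directed graph $\Gamma$ with an arc $k\to j$ whenever $j\ne k$ and $a^k_j\ne0$. An arc means that agent $k$ considers the observations of agent $j$ relevant.

*Theorem 6:* In this setting, fix any value of $y$.

a) With probability 1, each $u^k_n$ converges to a limit $u^k$, and
$$\sum_{j:\,k\to j}(u^j-u^k)=0,\qquad\forall k. \tag{4}$$

b) If some agent can be reached in $\Gamma$ from every other agent, the limits are equal. For every graph without this property, there are models with that graph whose limits are almost surely not all equal.

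c) Suppose that all the vectors $a^k_j$ are nonzero. The root mean square distance of $u^k_n$ from the common limit is then $O(n^{-\gamma})$ for every $\gamma<1/2$. The limit depends continuously on the models, in the mean square, and equals the centralized estimate when the models coincide.

The proof shows that agent $k$ eventually moves toward each relevant message with a gain of approximately $1/n$. To leading order, his model matters only through $\Gamma$. Part c) says that small differences between models cause small errors, in contrast with Example 3 and with the fragility found in [11] for large populations.

The theorem also applies to an arbitrary directed network if each agent treats himself and those whom he hears as the whole group, in the spirit of [14]. An agent whom he does not hear simply has independent and irrelevant observations in his model.

## V. CONCLUSIONS

For agents who take turns in public and can explain what they hear, a common model may be replaced by conditions on each model separately. The obstacle to convergence in Theorems 3 and 5 is the dependence that an agent sees between his observations and those of the others. The resulting consensus need not be accurate, although it is stable under small changes of the models in the setting of Theorem 6c).

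We have not treated imperfect memory, agents who suspect that the models differ, or agents who reason about messages that they do not hear. We also do not know whether Theorem 4 extends to three or more agents.

## APPENDIX

*Proof of Lemma 1:* We start with two facts. Let $y^i$ have law $\mu^i$ and be independent of $w$. Let agent $i$ use a rule of the form (2), and let the other announcements be any measurable functions of $w$ and the preceding history. Then:

(F1) The conditional law of $y^i$ given $(w,h_n)$ is $\mu^i_{h_n}$.

(F2) The conditional law of $y^i$ given $\mathcal G^i_n$ and $h_{n-1}$ is $\mu^i(\cdot\mid\mathcal G^i_n)$.

Fact (F1) follows by induction. Given $(w,h_{n-1})$, an announcement by another agent is a constant, while one by agent $i$ equals $\psi^i_n(y^i,h_{n-1})$. Fact (F2) holds because $h_{n-1}$ is determined by $\mathcal G^i_n$ and $w$.

Now construct the imagined exchange stage by stage. Given the rules before stage $n$, let $\nu^i_h$ be the conditional law of $w$ given $h_{n-1}=h$, computed under $\mu^i\times\nu^i$. By (F1), $y^i$ and $w$ are then conditionally independent given $h$, with laws $\mu^i_h$ and $\nu^i_h$. If we condition on $\mathcal G^i_n$ as well, they remain independent, and by (F2) the first law becomes $\mu^i(\cdot\mid\mathcal G^i_n)$. Passing to $\mathcal P^i$ multiplies these conditional laws by $p^i$, up to normalization. This gives (2) and identifies $\pi^i_h$.

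Finally, a decision that is optimal given a σ-field, and measurable with respect to a smaller one, is optimal given the smaller one. Applied to the speaker's information and to $\sigma(h_n)$, this gives (3). □

*Lemma 2:* Let $\mu_n$ be the conditional laws of $y^i$ given increasing σ-fields $\mathcal F_n$, and let $f$ be bounded. Write $s_n=\sup_t|\int f(\cdot,t)\,d(\mu_n-\mu_{n-1})|$.

a) If $M(f,\epsilon)<\infty$ for all $\epsilon>0$, then $s_n\to0$ almost surely.

b) If $J(f)<\infty$, there are $\mathcal F_n$-measurable $\delta_n\ge s_n$ with $E\sum_n\delta_n^2\le144\,J(f)^2$.

*Proof:* For a), approximate $f$ uniformly by functions that are constant in $y^i$ on the cells of a finite partition. The conditional probabilities of the cells converge.

For b), let $\epsilon_0=\sup|f(y',t)-f(y'',t)|$, which we may assume positive. Put $\epsilon_l=2^{-l}\epsilon_0$ and $M_l=M(f,\epsilon_l)$. Choose a partition that attains $M_l$, and let $r_l$ be a fixed representative of the cell containing $y^i$. Then $r_0$ is constant and
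$$f(y^i,t)=f(r_0,t)+\sum_{l\ge1}\,[f(r_l,t)-f(r_{l-1},t)].$$
The $l$th term has norm at most $3\epsilon_l$. It depends on $y^i$ only through the pair $(r_l,r_{l-1})$, which has at most $M_l^2$ values.

Let $\tau_{l,n}$ be the $\ell_1$ distance between the conditional laws of this pair at times $n$ and $n-1$. By Pinsker's inequality, $E\tau_{l,n}^2$ is at most twice the decrease in its conditional entropy. Hence $E\sum_n\tau_{l,n}^2\le4\log M_l$. Take $\delta_n=\sum_l3\epsilon_l\tau_{l,n}$. Minkowski's inequality gives
$$\Big(E\sum_n\delta_n^2\Big)^{1/2}\le6\sum_l\epsilon_l\sqrt{\log M_l}\le12\,J(f).\qquad\square$$

In the next three proofs we work under $\mathcal P_0$, with expectation $E_0$. Almost sure statements carry over to $\mathcal P$. Let $\mathcal F_n=\sigma(h_n)$ and $\Delta_n=u_n-u_{n-1}$. Let $\mu^i_n$ be the conditional law of $y^i$ given $\mathcal F_n$. By (F1), it equals $\mu^i_{h_n}$ up to breakdown.

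The positive martingale $\int A^i\,d\mu^i_n$ converges to $E_0[A^i\mid\mathcal F_\infty]>0$. Therefore
$$A_*=\min_i\,\inf_n\int A^i\,d\mu^i_n>0\quad\text{almost surely}. \tag{5}$$

Call stage $n\ge2$ *active* if there is no breakdown at or before it. This event belongs to $\mathcal F_{n-1}$. With $i=i(n)$ and $\nu_n=\nu^i_{h_{n-1}}$, put
$$F^-_n(v)=\iint p^ic^i\,d\mu^i_{n-1}\,d\nu_n,\qquad F^+_n(v)=\iint p^ic^i\,d\mu^i_n\,d\nu_n .$$
We apply Lemma 2 to each agent and write $\delta_n$ for the bound that belongs to the speaker. We shall also use the fact that a series of martingale differences converges almost surely where the sum of its conditional variances is finite.

*Lemma 3:* At an active stage, almost surely, $u_{n-1}$ minimizes $F_n^-$ and $u_n$ minimizes $F_n^+$.

*Proof:* The first statement is (3). By (2) and (F2), $u_n$ minimizes the conditional expectation of $\int p^ic^i\,d\nu_n$ given $\mathcal G^i_n\vee\mathcal F_{n-1}$. It is measurable with respect to the smaller σ-field $\mathcal F_n$, so it is also optimal given $\mathcal F_n$. □

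*Proof of Theorem 1:* At an active stage define
$$\ell_n=\frac{\iint p^i\,d\mu^i_n\,d\nu_n}{\iint p^i\,d\mu^i_{n-1}\,d\nu_n}>0,$$
and put $\ell_n=1$ at all other stages. By Lemma 3, at an active stage,
$$u_n=\frac{\iint p^ix^i\,d\mu^i_n\,d\nu_n}{\iint p^i\,d\mu^i_n\,d\nu_n},\qquad u_{n-1}=\frac{\iint p^ix^i\,d\mu^i_{n-1}\,d\nu_n}{\iint p^i\,d\mu^i_{n-1}\,d\nu_n}.$$
Since $\nu_n$ is $\mathcal F_{n-1}$-measurable, we obtain, for $n\ge2$,
$$E_0[\ell_n\mid\mathcal F_{n-1}]=1,\qquad E_0[\ell_n\Delta_n\mid\mathcal F_{n-1}]=0. \tag{6}$$

Lemma 2, applied to $p^i$, gives $|\ell_n-1|\le\delta_n/\int A^i\,d\mu^i_{n-1}$, with $E_0\sum\delta_n^2\le144J^2$. In view of (5), both $\sum(\ell_n-1)^2$ and the sum of the conditional variances of the $\ell_n$ are finite. So $\sum(\ell_n-1)$ converges. It follows that $L_n=\ell_1\cdots\ell_n$ has a strictly positive limit $L_\infty$.

Define a law $Q$ on sequences by giving the first $n$ terms the density $L_n$ with respect to the law of $h_n$ under $\mathcal P_0$. By (6) these prescriptions are consistent, and the sequence is a martingale under $Q$. Fatou's lemma gives
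$$Q(B)\ge E_0\big[L_\infty;\ (u_1,u_2,\dots)\in B\big]$$
for cylinder sets $B$, and the monotone class theorem extends this to all Borel sets. Since $L_\infty>0$, the direct half of b) follows. Part a) follows because bounded martingales converge.

For the converse, represent a given martingale as $u_n=\phi_n(h_{n-1},\xi_n)$, with independent uniform variables $\xi_n$. Let agent $i(n)$ observe $\xi_n$ at stage $n$. Give every agent this model, with $p^i=1$ and $x^i=\lim u_n$. The speaker's information lies between $\sigma(h_n)$ and $\sigma(\xi_1,\dots,\xi_n)$, so his estimate is $u_n$. Now give $\mathcal P$ the desired density, as a function of $(u_1,u_2,\dots)$.

For c), let $S=\sum_{n=2}^mE_0|\Delta_n|^2$. By (6) and the Cauchy–Schwarz inequality,
$$S=E_0|u_m|^2-E_0|u_1|^2+2\sum_{n=2}^mE_0\big[(\ell_n-1)\,u_{n-1}^T\Delta_n\big]\le1+\frac{24J}{A}\sqrt S .$$
Thus $\sqrt S\le1+24J/A$. Let $m\to\infty$ and use $\mathcal P\le K\mathcal P_0$. □

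*Proof of Theorem 2:* Only active stages matter. The function $F_n^-$ is strongly convex with modulus at least $\alpha A_*$. By Lemma 3,
$$\tfrac12\alpha A_*|\Delta_n|^2\le F^-_n(u_n)-F^-_n(u_{n-1})\le2\sup_v|F^+_n(v)-F^-_n(v)|,$$
and Lemma 2a) proves a).

For b), the boundary condition places both minimizers in the interior of $U$. Let $D_n=\nabla F^+_n-\nabla F^-_n$. Apply Lemma 2 to $p^i\nabla c^i$ and to $p^i\nabla^2c^i$. This gives $\delta_n$, with $E_0\sum\delta_n^2<\infty$, that bound both $D_n$ and its Lipschitz constant. We have
$$\nabla F^-_n(u_{n-1})=0,\qquad\nabla F^-_n(u_n)=-D_n(u_n).$$
Strong convexity yields $|\Delta_n|\le\delta_n/(\alpha A_*)$. Expanding the second equation about $u_{n-1}$, we find
$$\Delta_n=-\big[\nabla^2F^-_n(u_{n-1})\big]^{-1}D_n(u_{n-1})+O(\delta_n^2),$$
where the implied constant depends only on the models and on $A_*$. The remainders are summable.

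The inverse matrix is $\mathcal F_{n-1}$-measurable and has norm at most $1/(\alpha A_*)$. Moreover, $E_0[D_n(u_{n-1})\mid\mathcal F_{n-1}]=0$. The leading terms therefore have conditional mean zero and summable conditional variances, and $\sum\Delta_n$ converges. □

*Proof of Theorem 3:* Agent 1 speaks first, and observes a sign $b_t$ just before his $t$th turn. The record of agent 2 is a positive integer $T$ and a sign $s$. Just before his $t$th turn he learns whether $T=t$ and, if so, the value of $s$. Under $\mu^1$ the signs $b_t$ are independent and fair. Under $\mu^2$, the event $T=t$ has probability $2^{-t}$, and $s$ is fair and independent of $T$.

Put $\beta_t=1/(4\sqrt t)$ and $X_0=1/2$, and define
$$X_t=\begin{cases}X_{t-1}/(1+\beta_tb_t), & X_{t-1}<1/4,\\ X_{t-1}+(b_t-\beta_t)/8, & 1/4\le X_{t-1}\le3/4,\\ 1-(1-X_{t-1})/(1+\beta_tb_t), & X_{t-1}>3/4.\end{cases}$$
Then $0<X_t<1$, and each step reveals $b_t$. In all three cases the step has mean zero if $b_t$ has mean $\beta_t$.

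In model 1, let $\nu^1=\mu^2$, $p^1=1+2\beta_Tb_T$, and $x^1=(X_T+s)/2$. Given $T\ge t$ and $b_1,\dots,b_{t-1}$, the event $T=t$ has probability $1/2$, so $b_t$ has mean $\beta_t$. Hence $X_{\min(t,T)}$ is a bounded martingale for the σ-fields generated by $b_1,\dots,b_t$ and the events $\{T=1\},\dots,\{T=t\}$. By induction, the imagined exchange runs as follows on $\{T\ge t\}$. Agent 1 announces $X_t/2$. Agent 2 repeats this if $T>t$, and announces $(X_t+s)/2$ if $T=t$.

In model 2, let $p^2=1$, let the signs $b_t$ be independent with means $\beta_t$, and let $x^2=\limsup X_t/2$. In this imagined exchange agent 1 announces $X_t/2$ and agent 2 always repeats it.

In the actual exchange, therefore, agent 2 always repeats what he has heard. Agent 1 concludes that $T$ has not yet arrived and announces the next $X_t/2$. Each such history has positive probability in both imagined exchanges.

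For fair signs, the strong law of large numbers gives $-\sum_t\log(1+\beta_tb_t)=+\infty$, because the means and variances of the terms are both of order $1/t$. So $X_t$ cannot remain forever below $1/4$ or above $3/4$. Nor can it jump across $[1/4,3/4]$. It thus visits this interval infinitely often, and after each visit it moves by at least $3/32$. The same holds under $\mathcal P^1$, which is equivalent to $\mathcal P_0$.

Finally, two records that share their first $\lfloor\epsilon^{-2}\rfloor$ signs give values of $p^1$ within $\epsilon$ of each other. This proves the entropy bound. □

*Proof of Theorem 4:* Work under $\mathcal P_0$. Fix an agent $i$, and let $j$ be the other agent. Let $\phi(\mu,\nu)$ be the minimizer of $\iint p^ic^i\,d\mu\,d\nu$. It is continuous on the weakly compact set of pairs of probability measures, and hence uniformly continuous. We identify a point with the unit mass at that point.

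The likelihood of the messages factors into a function of $y^i$ and a function of $w$. Just before his $t$th turn, agent $i$'s conditional law of $y$ given the messages is therefore proportional to $p^i(\mu_t\times\nu_t)$. Here $\mu_t$ is $\mu^i$ weighted by the likelihood of his own messages, and $\nu_t$ is $\nu^i$ weighted by the imagined likelihood of the other's messages. His decision is $g_t(y^i)=\phi(y^i,\nu_t)$.

The true likelihood factors in the same way, with the same first factor. So $\mu_t$ is the conditional law of $y^i$ under $\mathcal P_0$, given the messages. Consequently $\mu_t$ converges weakly to some $\mu_\infty$ whose support contains $y^i$. It follows that $V^i_t$ converges uniformly to $V=\phi(\mu_\infty,\cdot)$. Connectedness gives a).

Let $f$ be continuous. Given the past messages, the covariance of $\int f\,d(\mu_{t+1}-\mu_t)$ with the $t$th message of agent $i$ equals $\operatorname{Cov}_{\mu_t}(f,g_t)$. The conditional variances of the increments of the bounded martingale $\int f\,d\mu_t$ are summable. By the Cauchy–Schwarz inequality,
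$$\operatorname{Cov}_{\mu_t}(f,g_t)\to0 . \tag{7}$$
Using a countable dense set of functions, we see that almost surely (7) holds for every continuous $f$.

Let $\bar u^j_t$ be the average of the first $t$ decisions of agent $j$, and let $z_s$ be his messages. The density $d\nu_t/d\nu^i$ is proportional to $\exp\{-\sum_s(z_s-V^i_s(w))^2/2\sigma^2\}$, the sum being over the messages heard so far. Expand the squares and apply the strong law to the noise and to its absolute value. This gives, uniformly in $w$,
$$\log\frac{d\nu_t}{d\nu^i}(w)=C_t-\frac t{2\sigma^2}\big(V(w)-\bar u^j_t\big)^2+o(t), \tag{8}$$
where $C_t$ does not depend on $w$.

Take a subsequence along which $\nu_t\to\nu_*$ and $\bar u^j_t\to b$. Let $\Pi^i$ be the projection on $I^i$. By (8) and the full support of $\nu^i$, the measure $\nu_*$ is carried by $\{V=\Pi^ib\}$. A decision that is optimal for every $w$ in this set is optimal on average, so $\phi(\mu_\infty,\nu_*)=\Pi^ib$.

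Along the same subsequence, $g_t$ converges uniformly to $g=\phi(\cdot,\nu_*)$. Taking $f=g$ in (7) shows that $g$ is constant on the support of $\mu_\infty$. By the same averaging argument, this constant is $\phi(\mu_\infty,\nu_*)$. Since the support contains $y^i$, we have proved that
$$u^i_t-\Pi^i\bar u^j_t\to0 . \tag{9}$$

In particular, the distance of $\bar u^i_t$ from $I^i$ tends to zero, for both agents. If the intervals are disjoint, b) follows at once from (9).

Otherwise let $\Pi$ be the projection on $I^1\cap I^2$. It coincides with $\Pi^i$ on $I^j$. Put $D_t=\bar u^1_t-\bar u^2_t$. Then (9) gives
$$u^1_t-u^2_t=\Pi\bar u^2_t-\Pi\bar u^1_t+o(1)=-\theta_tD_{t-1}+o(1)$$
for some $\theta_t\in[0,1]$. Hence $tD_t=(t-1-\theta_t)D_{t-1}+o(1)$, and so $t|D_t|\le(t-1)|D_{t-1}|+o(1)$. Thus $D_t\to0$, and $u^1_t-u^2_t\to0$. □

*Proof of Corollary 2:* By convexity, $V(w_-)\le v_0\le V(w_+)$ in each model. So both intervals contain $v_0$. □

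*Proof of Theorem 5:* We first analyze the imagined exchange of one model, whose maximal correlation is $\rho$. Let $H_1,H_2$ be the closed spans of the two agents' observations, with the mean square norm. For $h_j\in H_j$ we have
$$\|h_j\|^2\le\frac{\|h_1+h_2\|^2}{1-\rho^2},\qquad\|h_1+h_2\|^2\le\frac{1+\rho}{1-\rho}\,\|h_1-h_2\|^2 . \tag{10}$$
The second inequality, holding for all $h_1,h_2$, is equivalent to the bound $\rho$ on correlations. The sum $H_1+H_2$ is closed, and we may assume that the variable $x$ to be estimated lies in it.

Let $R_n$ be the span of $u_1,\dots,u_n$, and let $S_n=H_{i(n)}+R_{n-1}$. Then $u_n$ is the projection of $x$ on $S_n$, and hence also on $R_n$. The increments $d_n=u_n-u_{n-1}$ are therefore orthogonal.

Write $x-u_n=h_1+h_2$ and $j=i(n+1)$. Since this error is orthogonal to $H_{i(n)}$, we have $\|x-u_n\|^2=\langle x-u_n,h_j\rangle$. By (10), its projection on $H_j$ has norm at least $(1-\rho^2)^{1/2}\|x-u_n\|$. So $\|x-u_{n+1}\|\le\rho\|x-u_n\|$, and $d_n$ decays geometrically.

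For $n\ge3$ put
$$\kappa_n=\|d_n\|^2/\|d_{n-1}\|^2,\qquad g_n=d_n-\kappa_nd_{n-1}.$$
The space $S_n$ is spanned by $S_{n-2}$ and $u_{n-1}$. It contains the nonzero vector $u_n-u_{n-2}=d_n+d_{n-1}$, which is orthogonal to $S_{n-2}$. Hence $S_n$ is the orthogonal sum of $S_{n-2}$ and the line through that vector. Now $g_n$ lies in $S_n$ and is orthogonal to $d_m+d_{m-1}$ for $m=n,n-2,\dots$. It follows that $g_n$ lies in $S_1$ or $S_2$, according to the parity of $n$. Thus
$$u_n-u_{n-1}=\kappa_n(u_{n-1}-u_{n-2})+g_n, \tag{11}$$
where $g_n$ is an element of $H_{i(n)}$, plus a multiple of $u_1$ if $n$ is even.

The messages that an agent receives are linearly independent modulo his own observations, so his linear rule is unique. Therefore (11) also holds in the actual exchange, with the coefficients of the speaker's model.

By induction, $R_{n-2}$ is the sum of a subspace of $H_1$ and a subspace of $H_2$. The second inequality in (10) therefore passes to the quotient by $R_{n-2}$. In this quotient $g_n$ and $d_{n-1}$ belong to different agents' spaces. Both are orthogonal to $R_{n-2}$, and their squared correlation is $\kappa_n/(1+\kappa_n)$. Hence $\kappa_n\le\rho^2/(1-\rho^2)$. By (10), both components of $g_n$ decay geometrically, and by our assumption on the truth they do so in the actual exchange too.

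If $\rho_1^2+\rho_2^2<1$, the product of the two agents' bounds on $\kappa_n$ is less than one. Then (11) shows that the actual increments decay geometrically in the mean square. This proves a).

For b), choose $k_i<r_i^2/(1-r_i^2)$ with $k_1k_2>1$, and a small $k>0$. In model $i$, take independent normal variables $d_n$ whose variance ratios, for $n\ge3$, are $\kappa_n=k_i$ if $i(n)=i$ and $\kappa_n=k$ otherwise. Put $x=\sum d_n$, $g_1=d_1$ and $g_2=d_2$, and define the other $g_n$ as above. Agent 1 observes $o_n=g_n/\|g_n\|$ for odd $n$, and agent 2 for even $n$.

The variable $\sum_{m>n}d_m$ is orthogonal to $H_{i(n)}$. By induction, the imagined exchange has increments $d_n$. Each agent's observations are independent and standard normal, and only consecutive $o_n$ are correlated. Their correlation is at most $(\kappa_n/(1+\kappa_n))^{1/2}$ in absolute value. Hence $\rho_i\le(k_i/(1+k_i))^{1/2}+k^{1/2}\le r_i$ for small $k$.

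In the actual exchange, (11) shows that the coefficient of $o_3$ in $u_n-u_{n-1}$ is multiplied by $k_1k_2$ every two stages. In model 1 the covariance of the observations is at least $(1-\rho_1)I$. So the variance grows exponentially. □

*Proof of Theorem 6:* Rescale the decisions so that $\sigma=1$. Fix $\gamma=0$ for part a), and $0<\gamma<1/2$ for part c). The letter $C$ denotes constants that do not depend on $n$.

*The gains.* Fix a model and omit its index. Regard each $a_j$ as a vector of full length that vanishes outside block $j$, and let $a=\sum_ja_j$. Given the messages before stage $n$, the imagined law of $y$ is normal, with some mean $\hat y_n$ and a deterministic covariance $\Sigma_n$. Put $m_n=x(\hat y_n)$.

The decision attributed to agent $j$ is $m_n+b_{j,n}^T(y-\hat y_n)$. Here $b_{j,n}$ is supported on block $j$, and $\Sigma_n(a-b_{j,n})$ vanishes on that block. Let $B_n$ have columns $b_{j,n}$, and let $z_n=u_n+q_n$ be the vector of noisy messages. Then
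$$\Sigma_{n+1}^{-1}=\Sigma_n^{-1}+B_nB_n^T,\qquad\hat y_{n+1}=\hat y_n+K_n(z_n-m_n\mathbf 1), \tag{12}$$
where $K_n=\Sigma_nB_n(I+B_n^T\Sigma_nB_n)^{-1}$.

Let $\eta_n$ be the largest of the norms $|\Sigma_nb_{j,n}|$, over $j$ and over the $N$ models. We have $b_{j,n}^T\Sigma_nb_{j,n}\le a^T\Sigma_na\le C$ and $\Sigma_n-\Sigma_{n+1}=K_nB_n^T\Sigma_n$. Taking traces and summing gives $\sum\eta_n^2\le C$. Define
$$\bar\eta_n=n^{\gamma-1}\Big(1+\sum_{s<n}s^{-\gamma}\eta_s\Big),\qquad\epsilon_n=\eta_n(\eta_n+\bar\eta_n).$$
Then $\bar\eta_n\le n^{\gamma-1}+\int_0^1t^{-\gamma}\eta_{\lceil tn\rceil}\,dt$, and $\sum_n\eta^2_{\lceil tn\rceil}\le C/t$. By Minkowski's inequality $\sum\bar\eta_n^2\le C$, which is a form of Hardy's inequality. Hence $\sum\epsilon_n\le C$.

Looking at one block at a time, we see that $\Sigma_na=O(\eta_n)$. So $\zeta=\Sigma_n(a-b_{j,n})$ is $O(\eta_n)$, and it vanishes on block $j$. The vector $a_j-b_{j,n}$ is block $j$ of $\Sigma_n^{-1}\zeta$. Since $\Sigma_n^{-1}-\Sigma_1^{-1}$ is block diagonal, it is also block $j$ of $\Sigma_1^{-1}\zeta$. Consequently
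$$b_{j,n}=a_j+O(\eta_n),\qquad\Sigma_na_j=O(\eta_n),\qquad K_n=\Sigma_nB_n+O(\eta_n^2).$$
By (12), $\Sigma_n^{-1}a_j=n|a_j|^2a_j+O(n\bar\eta_n)$. Multiply this by $a_l^T\Sigma_n$. With $\chi_{lj}=1$ if $l=j$ and $a_j\ne0$, and $\chi_{lj}=0$ otherwise, we get
$$a_l^T\Sigma_na_j=\frac{\chi_{lj}}n+O(\epsilon_n),\qquad(a_l^TK_n)_j=\frac{\chi_{lj}}n+O(\epsilon_n). \tag{13}$$
The sequence $a^T\Sigma_na$ is nonincreasing, so summing (13) between $n/2$ and $n$ shows that it is $O(1/n)$. Thus $\eta_n=O(n^{-1/2})$. The Cauchy–Schwarz inequality gives $\bar\eta_n=O(n^{-1/2})$, and so $\epsilon_n=O(1/n)$.

*The actual exchange.* Agent $k$ runs (12) with the coefficients of his own model. Put
$$e^k_n=(a^k_k)^T(y-\hat y^k_n),\qquad v^k_n=m^k_n+e^k_n,\qquad r^k_n=u^k_n-v^k_n .$$
Then $|r^k_n|\le C\eta_n(1+|\hat y^k_n|)$ and
$$z^j_n-m^k_n=v^j_n-v^k_n+e^k_n+r^j_n+q^j_n .$$
Let $(Lv)^k=\sum_{j:k\to j}(v^k-v^j)$, and let $D$ be the diagonal matrix of outdegrees of $\Gamma$. Note that $e^k_n=0$ if $a^k_k=0$. By (12) and (13), the vector $\xi_n=(v_n,e_n)$ obeys
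$$\xi_{n+1}=\Big(I-\frac Hn\Big)\xi_n+f_n+G_nq_n,\qquad H=\begin{pmatrix}L&-D\\0&I\end{pmatrix}. \tag{14}$$
Here $G_n=O(1/n)$ is deterministic and $|f_n|\le C(\epsilon_n|\xi_n|_\circ+|r_n|/n)$. The symbol $|\xi|_\circ$ denotes the distance from $\xi$ to the line through $(\mathbf 1,0)$.

The matrix $-L$ generates a Markov chain. So zero is a semisimple eigenvalue of $H$, with eigenspace $\ker L\times\{0\}$, and the other eigenvalues have positive real parts. Let $\lambda>0$ be smaller than all these real parts. The product of the matrices $I-H/t$ over $s\le t<n$ is the identity on the kernel of $H$, and has norm $O((s/n)^\lambda)$ on its range. In part c) the kernel is the line through $(\mathbf 1,0)$ and the other eigenvalues are $1$ and $N$, so we may take $\lambda>\gamma$. In both cases the product maps any $\xi$ to a vector whose seminorm $|\cdot|_\circ$ is at most $C(s/n)^\gamma|\xi|$.

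Let $\|\cdot\|$ denote the root mean square over the noise. Put
$$Z_n=1+\max_{s\le n}s^\gamma\big\|\,|\xi_s|_\circ\big\|,\qquad W_n=1+\max_k\|\hat y^k_n\| .$$
Equation (12) gives $W_n\le C+C\sum_{s<n}\eta_s(s^{-\gamma}Z_s+\eta_sW_s)$. By Gronwall's inequality, $W_n\le CZ_nn^{1-\gamma}\bar\eta_n$. Therefore
$$\|r_n\|\le CZ_nn^{1-\gamma}\epsilon_n,\qquad\|f_n\|\le CZ_nn^{-\gamma}\epsilon_n . \tag{15}$$
Solving (14) and using $\sum s^{2\gamma-2}<\infty$ for the noise, we obtain $Z_n\le C+C\sum_{s<n}\epsilon_sZ_s$. A second use of Gronwall's inequality shows that $Z_n$ is bounded.

*Convergence.* It follows that $\tau_n=\sum_{s\ge n}(f_s+G_sq_s)$ is well defined and tends to zero almost surely, and that $\|\tau_n\|=O(n^{-\gamma})$. By (14),
$$\xi_{n+1}+\tau_{n+1}=(I-H/n)(\xi_n+\tau_n)+H\tau_n/n .$$
The component of $\xi_n+\tau_n$ in the kernel of $H$ is therefore constant. Its component in the range tends to zero almost surely, and is $O(n^{-\gamma})$ in root mean square. So $\xi_n$ converges to a point of $\ker L\times\{0\}$.

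On almost every path, $\xi_n$ is bounded and each series $\sum_n K^k_nq_n$ converges. Gronwall's inequality, applied to (12) along the path, gives $|\hat y^k_n|=O(1+\sum_{s<n}\eta_s)=o(\sqrt n)$. Thus $r_n\to0$, and a) is proved.

By (4), the set on which the limits are largest has no outgoing arcs, and neither has the set on which they are smallest. An agent who can be reached from everybody belongs to both. This gives the first half of b).

If there is no such agent, there are two disjoint nonempty sets without outgoing arcs. Choose models with independent records, so that these two groups evolve separately. Adding a constant to $x^k_0$ throughout the first group shifts its decisions by that constant. For all but countably many constants, the limits then differ almost surely.

The rate in c) follows from the bound on $\xi_n$, from (15), and from $\epsilon_n=O(1/n)$. All constants above are locally uniform over models with nonsingular covariances and nonzero $a^k_j$. For fixed $n$, the decisions are continuous in the models, in the mean square. Hence so is their limit.

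Finally, suppose that the models coincide. If $y$ is drawn from the common model, then $E(u^k_n-x(y))^2\le a^T\Sigma_na\to0$. So the limit equals $x(y)$ for almost every $y$. Since it is affine in $y$, it equals $x(y)$ for every $y$. □
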